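# A simpler analysis of Residual Random Greedy for monotone submodular maximization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Submodular maximization, Residual Random Greedy, Curvature, Matroid intersection

**Abstract.** Residual Random Greedy (RRGreedy) repeatedly computes a feasible extension of its current solution with the largest sum of marginals, and adds one random element of that extension. Bérczi, Chandrasekaran, Király, and Pillai proved two guarantees for it, and we give short proofs of both. (1) Under a matroid constraint, every execution is a $1/(1+\alpha)$-approximation for monotone submodular functions of curvature $\alpha$. Our proof makes at most one swap per iteration and constructs no bijection. (2) Under $k$ matroid constraints, an LP-based version obtains in expectation a $1/(k+1)$ fraction of the optimum of the Lovász relaxation. Our proof replaces exchange bijections by a rank inequality and needs no calculations with the Lovász extension. It also gives the stronger factor $1/(k+\alpha)$, relative to the concave closure.

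## 1. Introduction

Let $\mathcal N$ be a finite set, let $f:2^{\mathcal N}\to\mathbb R_+$, and write $f(u|A):=f(A+u)-f(A)$. The function $f$ is *monotone* if these marginals are non-negative, and *submodular* if $f(u|A)\ge f(u|B)$ whenever $A\subseteq B$ and $u\notin B$. We assume both properties throughout. The *curvature* of $f$ is
$$\alpha:=1-\min_{u:\,f(u)>0}\frac{f(u|\mathcal N-u)}{f(u)}\in[0,1],$$
with $\alpha:=0$ if no element has positive value. We consider the problem of maximizing $f$ over the sets that are independent in each of $k$ given matroids.

The classical greedy algorithm is a $1/(k+1)$-approximation for this problem [10], and the factor improves to $1/(k+\alpha)$ when curvature is taken into account [6]. For $k=1$, Buchbinder, Feldman, Naor, and Schwartz [5] proposed the randomized variant in Fig. 1. Buchbinder, Feldman, and Garg [4] showed that it is a $1/2$-approximation in expectation, and used it to obtain a deterministic algorithm with a factor above $1/2$.

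> Start with $A=\emptyset$. As long as $A$ is not a maximal independent set:
>
> 1. Among the sets $M\subseteq\mathcal N-A$ with $A\cup M$ independent, take one maximizing $\sum_{v\in M}f(v|A)$.
> 2. Draw $u\in M$ uniformly at random and add it to $A$.
>
> Output $A$.

**Fig. 1.** RRGreedy.

Bérczi, Chandrasekaran, Király, and Pillai [2] showed that RRGreedy matches the guarantee of the greedy algorithm whatever its random choices are. They also extended it to several matroids. In this note, we simplify the proofs of their theorems.

### 1.1. Our contributions

Our first contribution is a short proof of the following result, which is Theorem 1.1 of [2].

**Theorem 1.1.** *For every independent set $T$, every execution of RRGreedy outputs a set $A$ with $f(A)\ge f(T)/(1+\alpha)$.*

The proof in [2] has three stages. It builds a bijection from $A$ to a base $T$ by repeated exchanges. It then traces chains of these exchanges backwards in time to obtain a second bijection, from $T-A$ to $A-T$. Finally, it applies an inequality of Conforti and Cornuéjols [6]. We keep only the exchanges. Swapping the newly chosen element into the comparison set lowers the value of that set by at most $\alpha$ times the gain of the algorithm, and summing over the iterations proves the theorem.

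Next, we consider matroids $\mathcal M_1,\dots,\mathcal M_k$ on $\mathcal N$. For $k=2$, the algorithm 2MatroidIntersectionRRGreedy of [2] is Fig. 1 with "independent" read as "independent in both matroids". The following implies Theorem 1.2 of [2], where the factor is $1/3$.

**Theorem 1.2.** *For every common independent set $T$, the output $A$ of 2MatroidIntersectionRRGreedy satisfies $\mathbb E[f(A)]\ge f(T)/(2+\alpha)$.*

For general $k$, the set $M$ is replaced by a fractional solution. Given a common independent set $A$, let
$$P_A:=\bigcap_{j=1}^k P(\mathcal M_j/A),$$
where $P(\cdot)$ denotes the matroid polytope (see Section 1.3). The algorithm of [2] is given in Fig. 2. The linear program in [2] also has coordinates on $A$. These are fixed to $1$ and affect neither the objective nor the sampling.

> Start with $A=\emptyset$. As long as $A$ is not a maximal common independent set:
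>
> 1. Take $x\in P_A$ maximizing $\sum_v x(v)f(v|A)$.
> 2. Draw $u$ with probability proportional to $x(u)$ and add it to $A$.
>
> Output $A$.

**Fig. 2.** MatroidIntersectionRRGreedy.

A random set $R$ has *marginal vector* $t\in[0,1]^{\mathcal N}$ if $\Pr[v\in R]=t(v)$ for all $v$. The largest value of $\mathbb E[f(R)]$ over such random sets is the *concave closure* $f^+(t)$. The smallest value is the *convex closure* $f^-(t)$, which for submodular $f$ is the Lovász extension.

**Theorem 1.3.** *For every $t\in P_\emptyset$, the output $A$ of MatroidIntersectionRRGreedy satisfies*
$$\mathbb E[f(A)]\ \ge\ \frac{f^+(t)}{k+\alpha}.$$

Since $f^+\ge f^-$ and $\alpha\le1$, this implies the bound $f^-(t)/(k+1)$ of [2, Theorem 1.5]. The case $\alpha=0$ gives the factor $1/k$ for modular functions [2, Corollary 3.6.1]. (The definition of $f^-$ in [2] does not require the probabilities to sum to one, which can only lower the minimum.)

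### 1.2. Related work

The closest earlier analyses are those of [2] and [4]. The method of maintaining a comparison set $T_i$ alongside the current solution $A_i$ comes from [4], where the expectation of $f(A_i)+f(A_i\cup T_i)$ is shown to be non-decreasing. That paper also proves a weight-respecting exchange bijection (Lemma 2.4 of its arXiv version). Combining the two would give the worst-case factor $1/2$. Our proof of Theorem 1.1 adjusts the potential to the curvature and needs only the single exchange used in [2]. We find this exchange by the textbook argument for symmetric base exchange.

For $k$ matroids, we follow [2] in shrinking a fractional comparison point as the algorithm proceeds. Adamczyk, Sviridenko, and Ward [1] used such updates earlier for stochastic probing. Both works apply Brualdi's exchange bijection [3] to pairs of sets from convex decompositions. In [2], both the LP solution and the comparison point are decomposed, and the loss is estimated using three descriptions of the Lovász extension. We decompose only the comparison point, and delete the lightest element of a circuit.

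For integral vectors, the bound on these deletions (Proposition 3.1) appears in the work of Kleinberg and Weinberg on prophet inequalities [11, Proposition 2], where it is proved with an exchange bijection. Bounding such costs by integrating a rank inequality is also a known technique; see, for example, [8, Section 4.3].

Other algorithms have better approximation factors, such as that of Feldman and Ward [9] for large $k$. Our concern here is only the analysis of RRGreedy.

### 1.3. Preliminaries

We write $\chi^S$ for the indicator vector of $S$, and $w(S):=\sum_{v\in S}w(v)$ for a vector $w$. Vectors indexed by a subset of $\mathcal N$ are padded with zeros.

Ties in the algorithms may be broken arbitrarily, provided that $M\neq\emptyset$ and $x\ne0$ so that the sampling is defined. Such an optimum exists in every iteration. The algorithms stop within $|\mathcal N|$ iterations, and we regard all potentials as constant afterwards.

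Let $\mathcal M$ be a matroid with rank function $r$, and let $\operatorname{span}(S):=\{v:r(S+v)=r(S)\}$. We use the following elementary facts [12, Chapter 39], in which $I$ is independent.

- If $X\subseteq\operatorname{span}(Y)$, then $\operatorname{span}(X)\subseteq\operatorname{span}(Y)$.
- We have $v\notin\operatorname{span}(I)$ if and only if $v\notin I$ and $I+v$ is independent.
- If $I+u$ is dependent, then it contains a unique circuit $C$. Moreover, $u\in C$, $u\in\operatorname{span}(C-u)$, and $I+u-v$ is independent for every $v\in C$.

The contraction $\mathcal M/I$ is the matroid on $\mathcal N-I$ in which $S$ is independent if $I\cup S$ is independent in $\mathcal M$. The *matroid polytope* is
$$P(\mathcal M):=\{x\ge0:\ x(S)\le r(S)\text{ for all }S\}.$$
Edmonds [7] proved that it is the convex hull of the indicator vectors of the independent sets. We need his theorem only in Section 3.2.

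All three proofs use the following estimate for deleting some elements and inserting one. It combines the two standard bounds that also underlie [6].

**Lemma 1.4.** *Let $A\subseteq B'\subseteq B\subseteq\mathcal N$, let $u\notin B'$, and put $w(v):=f(v|A)$. Then*
$$f(B'+u)\ \ge\ f(B)-w(B-B')+(1-\alpha)w(u).$$

**Proof.** Adding the elements of $B-B'$ to $B'$ one at a time gives $f(B)\le f(B')+w(B-B')$, by submodularity. Also,
$$f(u|B')\ge f(u|\mathcal N-u)\ge(1-\alpha)f(u)\ge(1-\alpha)w(u).$$
The lemma follows since $f(B'+u)=f(B')+f(u|B')$. $\square$

## 2. RRGreedy with bounded curvature under one matroid

We restate Theorem 1.1 and prove it by turning $T$ into the output, one element at a time.

**Theorem 1.1.** *For every independent set $T$, every execution of RRGreedy outputs a set $A$ with $f(A)\ge f(T)/(1+\alpha)$.*

**Proof.** Fix an execution. We maintain an independent set $B\supseteq A$, initially $T$, so that
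$$\Phi:=f(B)+\alpha f(A)$$
never decreases. This suffices: initially $\Phi\ge f(T)$, and at the end the maximality of $A$ forces $B=A$, so that $\Phi=(1+\alpha)f(A)$.

Consider an iteration that adds $u\in M$ to $A$, and put $w(v):=f(v|A)$. The term $\alpha f(A)$ grows by $\alpha w(u)$. If $B+u$ is independent, we replace $B$ by $B+u$, and $f(B)$ does not decrease.

Otherwise, let $C$ be the circuit in $B+u$, and let $I:=(A\cup M)-u$. The element $u$ is spanned by $C-u$ but not by $I$, so some $v\in C-u$ lies outside $\operatorname{span}(I)$. Thus $v\notin A\cup M$ and $I+v$ is independent. The algorithm could therefore have chosen $M-u+v$ instead of $M$, so $w(v)\le w(u)$.

We replace $B$ by $B-v+u$, which is independent and contains $A+u$. By Lemma 1.4,
$$f(B-v+u)\ \ge\ f(B)-w(v)+(1-\alpha)w(u)\ \ge\ f(B)-\alpha w(u).$$
Hence $\Phi$ does not decrease. $\square$

**Remark 2.1.** The second bijection in [2] is needed because an element of $T$ may be exchanged away and later chosen by the algorithm [2, Remark 2.3]. Here this event needs no separate treatment. Such an element is outside the current set $B$, and it is swapped in like any other.

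## 3. RRGreedy under several matroids

With several matroids, the element removed to make room for $u$ may be heavier than $u$. We show that a bound still holds on average if we always remove the lightest possible element.

**Proposition 3.1.** *Let $S$ be independent in a matroid $\mathcal M$, let $w\ge0$, and let $x\in P(\mathcal M)$. There are sets $D_u\subseteq S$, for $u\in\operatorname{supp}(x)$, such that $S-D_u$ is independent in $\mathcal M/u$ (in particular, it avoids $u$) and*
$$\sum_u x(u)\,w(D_u)\le w(S).$$

**Proof.** Put $D_u:=\emptyset$ if $u\notin\operatorname{span}(S)$, and $D_u:=\{u\}$ if $u\in S$. In the remaining case, $S+u$ contains a circuit $C$, and $C\ne\{u\}$ because $r(u)\ge x(u)>0$. Let $D_u$ consist of a lightest element of $C-u$. In each case, $S-D_u$ is independent in $\mathcal M/u$.

For $\theta\ge0$, let $S_\theta:=\{v\in S:w(v)>\theta\}$. If $w(D_u)>\theta$, then $u\in\operatorname{span}(S_\theta)$ by the choice of $D_u$. This span has rank $|S_\theta|$, so
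$$\sum_u x(u)w(D_u)=\int_0^\infty x(\{u:w(D_u)>\theta\})\,d\theta\le\int_0^\infty|S_\theta|\,d\theta=w(S).\qquad\square$$

### 3.1. Two matroids

We begin with $k=2$, where the comparison solution is a set. Section 3.2 does not depend on this proof.

**Theorem 1.2.** *For every common independent set $T$, the output $A$ of 2MatroidIntersectionRRGreedy satisfies $\mathbb E[f(A)]\ge f(T)/(2+\alpha)$.*

**Proof.** We maintain a set $S\subseteq\mathcal N-A$, initially $T$, such that $A\cup S$ is a common independent set. Let
$$\Phi:=f(A\cup S)+(1+\alpha)f(A).$$
Initially $\Phi\ge f(T)$. At the end $S=\emptyset$, so $\Phi=(2+\alpha)f(A)$. It suffices to show that no iteration decreases $\Phi$ in expectation.

Condition on the execution up to the drawing of $u\in M$, and put $w(v):=f(v|A)$. For $j=1,2$, apply Proposition 3.1 in $\mathcal M_j/A$ with $x=\chi^M$ to obtain sets $D^j_u$. When $u$ is drawn, delete $D_u^1\cup D_u^2$ from $S$. This preserves the invariant. By Lemma 1.4, the change in $\Phi$ is at least
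$$2w(u)-w(D^1_u)-w(D^2_u).$$
The sum of these bounds over $u\in M$ is at least $2w(M)-2w(S)$, which is non-negative by the optimality of $M$. $\square$

### 3.2. Any number of matroids

Averaging extends Proposition 3.1 to fractional comparison points.

**Lemma 3.2.** *Let $A$ be a common independent set, let $w\ge0$, and let $x,s\in P_A$. There are points $s^u\in P_{A+u}$, for $u\in\operatorname{supp}(x)$, such that $s^u\le s$ and*
$$\sum_u x(u)\;w\cdot(s-s^u)\ \le\ k\;w\cdot s.$$

**Proof.** Fix $j$, and write $s$ as a convex combination $\sum_S\lambda_S\chi^S$ of independent sets of $\mathcal M_j/A$. Apply Proposition 3.1 to each $S$, and replace $S$ by $S-D_u$ in this combination. The resulting points $s^u_j$ lie in $P(\mathcal M_j/(A+u))$ and satisfy
$$s_j^u\le s,\qquad \sum_u x(u)\;w\cdot(s-s_j^u)\le\sum_S\lambda_Sw(S)=w\cdot s.$$
Let $s^u$ be the coordinatewise minimum of $s_1^u,\dots,s_k^u$. It lies in $P_{A+u}$ because matroid polytopes are down-closed. The required inequality follows from $s-s^u\le\sum_j(s-s^u_j)$. $\square$

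We can now prove the guarantee for general $k$.

**Theorem 1.3.** *For every $t\in P_\emptyset$, the output $A$ of MatroidIntersectionRRGreedy satisfies $\mathbb E[f(A)]\ge f^+(t)/(k+\alpha)$.*

**Proof.** We maintain a point $s\in P_A$, initially $t$. Let $F(A,s)$ be the maximum of $\mathbb E[f(A\cup R)]$ over random sets $R$ with marginal vector $s$, and let
$$\Phi:=F(A,s)+(k-1+\alpha)f(A).$$
Initially $\Phi\ge f^+(t)$. At the end, every element outside $A$ has rank zero in some $\mathcal M_j/A$, so $s=0$ and $\Phi=(k+\alpha)f(A)$. It suffices to show that no iteration decreases $\Phi$ in expectation.

Condition on the execution up to the drawing of $u$, and put $w(v):=f(v|A)$. When $u$ is drawn, replace $s$ by the point $s^u$ of Lemma 3.2.

Take a random set $R$ attaining $F(A,s)$, and form $R'\subseteq R$ by keeping each $v\in R$ with probability $s^u(v)/s(v)$. Then $R'$ has marginal vector $s^u$, and in particular it avoids $u$. Applying Lemma 1.4 to $A\cup R'\subseteq A\cup R$ and averaging gives
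$$F(A+u,s^u)\ \ge\ F(A,s)-w\cdot(s-s^u)+(1-\alpha)w(u).$$
So the change in $\Phi$ is at least $k\,w(u)-w\cdot(s-s^u)$. By Lemma 3.2, its expectation over $u$ is at least
$$\frac{k\,(w\cdot x-w\cdot s)}{x(\mathcal N)}.$$
This is non-negative because $x$ maximizes $w$ over $P_A$. $\square$

## 4. Conclusions and open problems

We derived the three approximation theorems of [2] by accounting for curvature at the moment an element enters the comparison solution. For one matroid, the removed element is never heavier than the inserted one, which gives a guarantee for every execution. For $k$ matroids, the removed weight is on average at most $k$ times the inserted weight, which gives a guarantee in expectation.

Our arguments do not settle two questions raised in [2]. The first is whether the expected approximation factor of RRGreedy exceeds $1/2$ by a constant for all matroids. The second is whether MatroidIntersectionRRGreedy achieves the factor $1/(k-1+2\alpha)$ for $k\ge2$. The factor $1/(k+\alpha)$ of Theorem 1.3 agrees with this at $\alpha=1$ and is weaker for $\alpha<1$.
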